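# Training robust quantum models within a logarithmic factor: algorithms and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quantum models with trainable affine encoding, the total Euclidean norm of the encoding weights is a Lipschitz bound that certifies robustness and generalization. Training under this bound is a non-convex problem. We study how well it can be solved in polynomial time when the competitor is the best circuit of any width and depth. For any $n$ distinct points with binary labels, a classical algorithm finds a model whose certified radius is within a factor $O(\log n)$ of the largest possible one. For convex 1-Lipschitz losses and observables of norm at most one, a second algorithm comes within $\varepsilon$ of the best training loss under a given Lipschitz bound, while exceeding that bound by a factor $O(\varepsilon^{-1/2}\log(n/\varepsilon))$. Both algorithms round a convex program, and the resulting models are classically simulable. Conversely, achieving any constant factor is NP-hard. If sparse noisy parity is hard for quantum computers, then the factor $\log n$ is optimal for classical and quantum algorithms. Under the same assumption and for the absolute loss, so is the factor $\varepsilon^{-1/2}$, up to a power of $\log(1/\varepsilon)$.

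## I. Introduction

A small change of the input can overturn the prediction of a learned model [1]. A standard safeguard is a Lipschitz bound, i.e., a number $L$ with $|f(x)-f(x')|\le L\|x-x'\|$ for all inputs. It guarantees that the sign of $f$ is constant within distance $|f(x)|/L$ of $x$, and it limits the gap between training and test error [2,3].

Berberich, Fink, Pranjić, Tutschku, and Holm [4] developed this approach for data re-uploading circuits [5] with trainable encoding. They bounded the Lipschitz constant by the summed norms of the encoding weights and proposed to penalize these norms during training. Their guarantees apply to whichever model the optimizer returns. They do not compare that model with the best one, and the training problem is non-convex. More recent generalization bounds [6,7] and certified training methods [8] also address other questions. It is therefore open how much certified robustness a given data set admits, and how much of it can be obtained efficiently.

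Convexity is known to be available once the access to the data is prescribed. For a fixed feature map, the best measurement is found by a kernel method [9], and for a fixed oracle, the best query algorithm is found by a semidefinite program [10]. In the other direction, optimizing the parameters of a prescribed circuit is NP-hard [11], even locally [12]. These hardness results leave open that another, larger circuit could be trained instead.

The closest approximation results concern classical two-layer ReLU networks with weight decay. Wang and Pilanci [13] prove NP-hardness within a factor of about $1.006$ and give algorithms whose quality depends on the geometry of the data. Kim and Pilanci [14] obtain a factor $O(\sqrt{\log n})$ for Gaussian data with $n$ proportional to the dimension.

### Contribution

We show that, up to a logarithmic factor, Lipschitz-regularized training over all quantum circuits is a convex problem of learning a Mahalanobis metric with small trace.

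1. The largest certified radius on $n$ points is within a factor $O(\log n)$ of the value given by a semidefinite program. Unentangled qubits with a classical readout attain this approximation (Theorem 1).
2. For convex 1-Lipschitz losses, a classical polynomial-time algorithm matches the optimal training loss up to $\varepsilon$, with a Lipschitz bound that is larger by a factor $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ (Theorem 2). No assumption on the distribution of the data is needed.
3. Every constant factor is NP-hard, even if a single gate fits the data and the algorithm may return any circuit (Theorem 3).
4. Under a sparse noisy parity assumption, the factor $\log n$ is necessary, also for quantum algorithms. For the absolute loss and each fixed $\varepsilon\le1/4$, a factor of order $\varepsilon^{-1/2}\log n/\log^{5/2}(1/\varepsilon)$ is necessary (Theorem 4).

All results concern the Lipschitz bound of [4] in the Euclidean norm, which can exceed the true Lipschitz constant of a model.

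Several ingredients have predecessors. The view of trainable encodings as metric learning is due to Lloyd et al. [15], and convex learning of Mahalanobis metrics to Xing et al. [16]. Our relaxation uses compatibility conditions of Whitney type [17]. The first stage of our rounding is a form of random Fourier features [18], close to the binary codes of [19] and to quantum kitchen sinks [20]. The hardness proofs start from parity equations, following Håstad [21] and Daniely [22], and Lemma 3 is in the spirit of the discrepancy method for quantum communication [23].

### Outline

Section II associates a metric with every quantum model. Sections III and IV present the algorithms for the certified radius and for regularized training. Section V contains the hardness results, Section VI quantifies the gain from training the encoding, and Section VII concludes. The proofs are collected in the appendices.

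## II. Quantum models and their encoding metrics

As in [4], a quantum model on $\mathbb R^d$ is a function

$$
f_\Theta(x)=\langle0|U_\Theta(x)^\dagger\mathcal M\,U_\Theta(x)|0\rangle,\qquad
U_\Theta(x)=e^{-i(w_N^\top x+\theta_N)H_N}\cdots e^{-i(w_1^\top x+\theta_1)H_1},
\tag{1}
$$

with $w_j\in\mathbb R^d$, $\theta_j\in\mathbb R$, and Hermitian $H_j$ and $\mathcal M$. We use the Euclidean norm for vectors and the spectral norm for matrices, and we normalize $\|\mathcal M\|\le1$.

The symbol $\Theta$ stands for the entire model, including the numbers of qubits and gates, the generators, and the observable. An optimum over $\Theta$ is thus an optimum over all architectures. Arbitrary data-independent unitaries are included via $w_j=0$.

With this normalization, the Lipschitz bound of [4] is

$$
L_\Theta=\sum_j\|a_j\|,\qquad a_j=2\|H_j\|\,w_j .
\tag{2}
$$

For instance, $\cos(a^\top x)$ is a model with one qubit, one gate, and $L_\Theta=\|a\|$: take $H_1=Y/2$ and $\mathcal M=Z$.

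We call the gates with $a_j\ne0$ *encoding gates*, and sums over $j$ run over these. Write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$ for $\Sigma\succeq0$. The *encoding metric* of a model is

$$
\Sigma_\Theta=L_\Theta\sum_j\frac{a_ja_j^\top}{\|a_j\|},\qquad\text{so that}\qquad \operatorname{tr}\Sigma_\Theta=L_\Theta^2 .
\tag{3}
$$

**Lemma 1.** *Every model $f=f_\Theta$ satisfies, for all $x,v\in\mathbb R^d$,*

$$
|\nabla f(x)^\top v|\le\sqrt{1-f(x)^2}\;\|v\|_{\Sigma_\Theta},\qquad
|f(x+v)-f(x)-\nabla f(x)^\top v|\le\tfrac12\|v\|_{\Sigma_\Theta}^2 .
\tag{4}
$$

The proof is in Appendix A. The bound $L_\Theta$ therefore controls the *trace* of a metric in which the model is smooth, whereas an ordinary Lipschitz bound corresponds to the largest eigenvalue. The next two sections show that, on finite data sets, little else restricts a quantum model.

## III. Training for robustness

Consider points $x_1,\dots,x_n$ with labels $y_k\in\{\pm1\}$, such that both labels occur and no point carries both. The certified radius of a model with $L_\Theta>0$, and its optimal value, are

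$$
\operatorname{Rad}(\Theta)=\frac{\min_k y_kf_\Theta(x_k)}{L_\Theta},\qquad \operatorname{Rad}^*=\sup_\Theta\operatorname{Rad}(\Theta).
\tag{5}
$$

A perturbation of norm below $\operatorname{Rad}(\Theta)$ cannot cause a training point to be misclassified. We compare (5) with the semidefinite program

$$
\tau^2=\min\big\{\operatorname{tr}\Sigma:\ \Sigma\succeq0,\ \ \|x_k-x_l\|_\Sigma^2\ge4\ \text{ whenever }y_k\ne y_l\big\}.
\tag{6}
$$

**Theorem 1.** *Let $q=\lceil21\ln(12n^2)\rceil$. Then*

$$
\frac1{3q\tau}\le\operatorname{Rad}^*\le\frac1\tau .
\tag{7}
$$

*A randomized classical algorithm finds, in expected polynomial time, a model with certified radius at least $1/(4q\tau)$. This model applies one rotation to each of $q$ qubits and measures a diagonal observable.*

The algorithm draws the encoding weights from a Gaussian whose covariance is proportional to a solution of (6). Each qubit contributes about $\tau$ to the Lipschitz bound and reveals a constant amount of information about the input. After $O(\log n)$ qubits, the outcomes identify a nearby training point, whose label is returned. Details are given in Appendix B.

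Consequently, entanglement and data re-uploading can enlarge the certified radius on $n$ points by at most a factor $O(\log n)$. The logarithm in (7) cannot be removed: Appendix C.3 gives data sets with $\operatorname{Rad}^*=O(1/(\tau\log n))$, without any complexity assumption.

## IV. Regularized training and generalization

We now allow arbitrary targets $y_k$ and a loss $\ell(z,y)$ that is efficiently computable, convex, and 1-Lipschitz in $z\in[-1,1]$. This covers the absolute, hinge, and logistic losses and, after rescaling, the squared loss with bounded targets. Define

$$
\mathcal R_n(f)=\frac1n\sum_{k=1}^n\ell(f(x_k),y_k),\qquad
\operatorname{OPT}(L)=\inf\{\mathcal R_n(f_\Theta):L_\Theta\le L\}.
\tag{8}
$$

We relax (8) by keeping only the metric $\Sigma$, the values $z_k$, and the gradients $g_k$ at the training points:

$$
\begin{aligned}
P(L)=\min_{\Sigma,z,g}\quad&\frac1n\sum_{k=1}^n\ell(z_k,y_k)\\
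\text{s.t.}\quad&\operatorname{tr}\Sigma\le L^2,\qquad
\begin{pmatrix}1&z_k&0\\ z_k&1&g_k^\top\\ 0&g_k&\Sigma\end{pmatrix}\succeq0\quad\text{for all }k,\\
&|z_k-z_l-g_l^\top(x_k-x_l)|\le\tfrac12\|x_k-x_l\|_\Sigma^2\quad\text{for all }k,l .
\end{aligned}
\tag{9}
$$

This program is jointly convex. By a Schur complement, the matrix inequality says that $\Sigma\succeq0$, $|z_k|\le1$, and $|g_k^\top v|\le\sqrt{1-z_k^2}\,\|v\|_\Sigma$ for all $v$. The constraints are thus exactly (4), imposed on the data.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $L>0$, $\varepsilon\in(0,1]$, and $\alpha=C\varepsilon^{-1/2}\ln(n/\varepsilon)$. For every data set and every loss as above,*

$$
\operatorname{OPT}(\alpha L)-\varepsilon\le P(L)\le\operatorname{OPT}(L).
\tag{10}
$$

*A randomized classical algorithm, with expected running time polynomial in the input size and $1/\varepsilon$, returns a model $\hat\Theta$ with*

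$$
\mathcal R_n(f_{\hat\Theta})\le\operatorname{OPT}(L)+\varepsilon,\qquad L_{\hat\Theta}\le\alpha L .
\tag{11}
$$

*The model has $O(\log(n/\varepsilon))$ qubits and at most $N_0=O(\log n+1/\varepsilon)$ encoding gates.*

The returned circuit uploads the data in two stages. The first stage locates a nearby training point $x_l$, as in Theorem 1. The second reproduces the value $z_l$ and the gradient $g_l$ at that point. Without the gradient, the same argument would give $\varepsilon^{-1}$ in place of $\varepsilon^{-1/2}$.

Because the Hilbert space has polynomial dimension, the model can be evaluated classically on any input in polynomial time. For the same reason, it fits into a fixed ansatz in which only $w_j$ and $\theta_j$ are trained, as in [4]. Indeed, each of our generators is unitarily equivalent to $Y/2$ on one qubit, and the observable can be replaced by $Z$ on an ancilla. The intermediate unitaries can be realized by a fixed sequence of polynomially many rotations with adjustable angles [24].

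The guarantee extends to the penalized cost proposed in [4],

$$
J_\lambda(\Theta)=\mathcal R_n(f_\Theta)+\lambda\sum_j\|w_j\|^2\|H_j\|^2 .
$$

**Corollary 1.** *In the setting of Theorem 2, let $\lambda>0$ and $N\ge2N_0$. In expected time polynomial in the input size, $1/\varepsilon$, and $N$, one can find a model $\hat\Theta$ with at most $N$ encoding gates such that*

$$
J_{\lambda/(2\alpha^2)}(\hat\Theta)\le\inf_\Theta J_\lambda(\Theta)+\varepsilon ,
$$

*where the infimum runs over all models with at most $N$ encoding gates.*

Theorem 2 also turns the generalization argument of [3,4] into a guarantee for an efficient learner. Take $\ell(z,y)=|z-y|$, and let $\mathcal R$ denote the expected risk. Suppose the data are i.i.d. on a subset of $\mathbb R^d\times[-1,1]$ that is partitioned into $\mathcal N$ cells of diameter at most $\gamma$. With probability at least $1-\delta$, the empirical cell frequencies have $\ell_1$-error at most

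$$
\kappa=\sqrt{\big(2\mathcal N\ln2+2\ln(1/\delta)\big)/n},
$$

see [3]. On this event, all models satisfy $|\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)|\le\gamma(1+L_\Theta)+2\kappa$. Hence (11) gives

$$
\mathcal R(f_{\hat\Theta})\le\inf_{L_\Theta\le L}\mathcal R(f_\Theta)+\varepsilon+2\gamma(1+\alpha L)+4\kappa .
\tag{12}
$$

Apart from $\varepsilon$ and $\alpha$, this is what the same argument yields for an exact global minimizer over all circuits.

## V. Limits of efficient training

We now show that the losses in Theorems 1 and 2 are not artifacts of the relaxations. Throughout this section, $\ell(z,y)=|z-y|$. For labels $\pm1$ this is the hinge loss, and the model $f=0$ has loss $1$.

**Theorem 3.** *For every constant $K>5$, it is NP-hard to distinguish, for data sets with labels $\pm1$,*

- *(a) $\operatorname{Rad}^*\ge1/5$ from $\operatorname{Rad}^*\le1/K$;*
- *(b) $\operatorname{OPT}(\pi)\le1/K$ from $\operatorname{OPT}(K)\ge1-1/K$.*

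*This remains true if, in the first alternative, a model with one qubit and one gate is promised to attain the bound.*

To reach the logarithmic factor, we use a version of the sparse learning-parity-with-noise assumption [25,26].

**Assumption 1.** *There is $\nu\in(0,1)$ for which the following holds. Draw $m=\lceil d^{1+\nu}\rceil$ independent uniform 4-tuples $C=(i_1,\dots,i_4)$ of distinct indices in $\{1,\dots,d\}$, each with a sign $b_C$. No polynomial-time quantum algorithm distinguishes the following two cases with an advantage bounded away from zero as $d\to\infty$.*

- *Planted: $b_C=s_{i_1}s_{i_2}s_{i_3}s_{i_4}$ for a uniform $s\in\{\pm1\}^d$, and each $b_C$ is then flipped independently with probability $(\ln d)^{-3}$.*
- *Random: the $b_C$ are independent and uniform.*

The known polynomial-time algorithms for this problem, classical or quantum, need roughly $d^2$ equations; see [27].

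**Theorem 4.** *Under Assumption 1, there is $c>0$ such that no polynomial-time classical or quantum algorithm solves either of the following problems with bounded error for all large $n$.*

- *(a) Distinguish $\operatorname{Rad}^*\ge1/5$ from $\operatorname{Rad}^*\le1/(c\ln n)$.*
- *(b) For an arbitrary fixed $\varepsilon\in(0,1/4]$, given $L$ and a data set with targets in $[-1,1]$, distinguish $\operatorname{OPT}(L)\le\varepsilon/4$ from $\operatorname{OPT}(\alpha'L)\ge3\varepsilon/2$, where*

$$
\alpha'=\frac{c\,\ln n}{\sqrt\varepsilon\,\ln^{5/2}(1/\varepsilon)} .
\tag{13}
$$

Both theorems are proved in Appendix C. They restrict every polynomial-time training method whose output can be run efficiently on a quantum computer, since one can test the returned model on the data (Appendix C.5). In particular, they apply to gradient-based training of any polynomial-size ansatz for polynomially many steps. Under Assumption 1, a quantum computer can thus improve the worst-case factor in Theorem 1 only by a constant.

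The main step is a statement about arbitrary circuits (Lemma 3). On data built from parity equations, a model with Lipschitz bound $L$ is approximated by a combination of product functions with total weight $e^{O(L)}$. Random labels have polynomially small correlation with every product function, so fitting them requires $L=\Omega(\log n)$. Planted labels are fitted by a single gate with $L=O(1)$.

## VI. The gain from training the encoding

Berberich et al. [4] argue that trainable encodings are important for robustness. Theorem 1 measures this effect on any data set. Let $D$ be the Euclidean distance between the two classes. The matrix $4I/D^2$ is feasible in (6), and every feasible $\Sigma$ has trace at least $4/D^2$. Hence $2/D\le\tau\le2\sqrt d/D$.

To model an encoding that is not adapted to the data, rotate all points by a Haar-random orthogonal matrix $Q$. This changes neither $\tau$ nor $\operatorname{Rad}^*$.

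**Corollary 2.** *If the vectors $a_j$ are chosen independently of $Q$ and everything else is optimized, the expected certified radius is at most $D/(2\sqrt d)$. A suitable random choice of this kind attains $D/(6q\sqrt d)$ with probability at least $1/3$, where $q$ is as in Theorem 1.*

*Proof.* Let $x_k,x_l$ be a closest pair with different labels. By (A2) below, twice the margin is at most $\sum_j|a_j^\top Q(x_k-x_l)|$. The expectation of this sum is at most $L_\Theta D/\sqrt d$. For the second claim, apply the rounding of Appendix B.2 to $\Sigma=4I/D^2$, which does not depend on $Q$. ∎

In this sense, and up to a factor $O(\log n)$, training the encoding multiplies the certified radius by $2\sqrt d/(D\tau)\in[1,\sqrt d]$. This is precisely the improvement of the best metric in (6) over the best isotropic one.

## VII. Conclusion

Lipschitz-regularized training over all quantum circuits is captured by convex metric learning, up to a logarithmic factor at any fixed accuracy. A classical algorithm attains this factor with classically simulable models. Constant factors are NP-hard, and under Assumption 1 the logarithm is necessary even for quantum algorithms.

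Some questions remain. Our logarithmic hardness relies on an average-case assumption, and the dependence on $\varepsilon$ is determined only up to $\ln^{5/2}(1/\varepsilon)$. We have not optimized constants or the degrees of the polynomials, and we make no claim about practical performance. It would also be useful to find the corresponding factors for other attack norms and for tighter certificates than (2).

## Appendix A: Proof of Lemma 1

Put $S_j=H_j/(2\|H_j\|)$ and $\phi_j=a_j^\top x$. The $j$th encoding gate is $e^{-i\phi_jS_j}e^{-i\theta_jH_j}$, so $f(x)=F(\phi)$ for a finite sum of complex exponentials $F$.

A derivative with respect to $\phi_j$ inserts the map $X\mapsto-i[S_j,X]$ into the evolution of the density matrix. Since $\|S_j\|=1/2$, this map does not increase the trace norm, and neither does unitary conjugation. Therefore

$$
|\partial^{\mathbf k}F(\phi)|\le1\qquad\text{for every multi-index }\mathbf k\text{ and every real }\phi .
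\tag{A1}
$$

Together with the Cauchy–Schwarz inequality, this gives

$$
|f(x+v)-f(x)|\le\sum_j|a_j^\top v|\le\|v\|_{\Sigma_\Theta}.
\tag{A2}
$$

By (A1), the second derivative of $f$ along $v$ is at most $(\sum_j|a_j^\top v|)^2$ in absolute value. Taylor's theorem now yields the second inequality in (4).

For the first inequality, let $|\psi\rangle=U_\Theta(x)|0\rangle$. Its derivative along $v$ is $-iS|\psi\rangle$, where $S$ is a sum of unitary conjugates of the operators $(a_j^\top v)S_j$. Thus $S$ is Hermitian and $\|S\|\le\frac12\|v\|_{\Sigma_\Theta}$. As $\langle\psi|S|\psi\rangle$ is real,

$$
\nabla f(x)^\top v=2\operatorname{Im}\langle\psi|(\mathcal M-f(x))S|\psi\rangle .
$$

Finally, $\|(\mathcal M-f(x))\psi\|^2=\|\mathcal M\psi\|^2-f(x)^2\le1-f(x)^2$. ∎

## Appendix B: Proofs for the algorithms

As usual, real numbers and random samples are handled to polynomially many bits.

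### 1. Locating a nearby training point

Fix $\Sigma\succeq0$, $\delta>0$, and $q\in\mathbb N$. Independently for $j=1,\dots,q$, draw a centered Gaussian vector $a_j$ with covariance $\Sigma/\delta$ and a uniform angle $\theta_j\in[0,2\pi)$. Apply $e^{-i(a_j^\top x+\theta_j)Y/2}$ to qubit $j$.

Let $p_x(b)$ be the resulting probability of the bit string $b\in\{0,1\}^q$. Let $c(b)$ be an index $l$ that maximizes $p_{x_l}(b)$. The probability of decoding $x_k$ to a distant point is

$$
\operatorname{err}_k=\sum_bp_{x_k}(b)\,\mathbf 1\big[\|x_k-x_{c(b)}\|_\Sigma^2\ge\delta\big].
$$

**Lemma 2.** *We have $\mathbb E\operatorname{err}_k\le ne^{-q/21}$ for every $k$, and $\mathbb E\sum_j\|a_j\|\le q\sqrt{\operatorname{tr}\Sigma/\delta}$.*

*Proof.* The second claim is Jensen's inequality. For the first, fix $l$ with $\|x_k-x_l\|_\Sigma^2\ge\delta$. If $c(b)=l$, then $p_{x_k}(b)\le p_{x_l}(b)$. Hence

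$$
\sum_{b:\,c(b)=l}p_{x_k}(b)\le\sum_b\sqrt{p_{x_k}(b)p_{x_l}(b)}=\prod_{j=1}^q\Big(\sqrt{P_jP_j'}+\sqrt{(1-P_j)(1-P_j')}\Big),
$$

where $P_j=\frac12(1+\cos(a_j^\top x_k+\theta_j))$ and $P_j'$ is the same expression for $x_l$.

By the Cauchy–Schwarz inequality, the $j$th factor is at most $\sqrt{1-(P_j-P_j')^2}\le1-\frac12(P_j-P_j')^2$. Averaging over $\theta_j$ and then over $a_j$ gives

$$
\mathbb E(P_j-P_j')^2=\tfrac14\Big(1-e^{-\|x_k-x_l\|_\Sigma^2/(2\delta)}\Big)\ge\tfrac14\big(1-e^{-1/2}\big)>\tfrac2{21}.
$$

The factors are independent, so their product has mean at most $e^{-q/21}$. Summing over $l$ completes the proof. ∎

### 2. Proof of Theorem 1

Suppose a model has margin $\gamma=\min_ky_kf_\Theta(x_k)>0$. By (A2), $\Sigma_\Theta/\gamma^2$ is feasible in (6). Thus $\tau\le L_\Theta/\gamma$, which is the upper bound in (7).

Conversely, let $\Sigma$ be feasible. Use the circuit of Lemma 2 with $\delta=4$, the stated $q$, and

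$$
\mathcal M=\sum_by_{c(b)}|b\rangle\langle b| .
$$

Points with different labels have squared distance at least $\delta$, so $y_kf(x_k)\ge1-2\operatorname{err}_k$. Moreover, $\mathbb E\sum_k\operatorname{err}_k\le1/12$. By Markov's inequality, with probability at least $1/3$,

$$
\sum_k\operatorname{err}_k\le\tfrac14\qquad\text{and}\qquad L_\Theta\le\tfrac32q\sqrt{\operatorname{tr}\Sigma}.
$$

The margin is then at least $1/2$, and the radius is at least $1/(3q\sqrt{\operatorname{tr}\Sigma})$. An optimal $\Sigma$ gives the lower bound in (7).

For the algorithm, compute a feasible $\Sigma$ with $\sqrt{\operatorname{tr}\Sigma}\le\frac54\tau$ in polynomial time [28]. Since $2^q$ is polynomial in $n$, the radius of the rounded model can be computed in polynomial time. Repeat the rounding until it succeeds. ∎

### 3. Proof of Theorem 2

If $L_\Theta\le L$, then $\Sigma_\Theta$, $z_k=f_\Theta(x_k)$, and $g_k=\nabla f_\Theta(x_k)$ are feasible in (9) by Lemma 1. Hence $P(L)\le\operatorname{OPT}(L)$. We now round an arbitrary feasible point $(\Sigma,z,g)$ to a model satisfying

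$$
\frac1n\sum_k|f_{\hat\Theta}(x_k)-z_k|\le\frac\varepsilon2,\qquad L_{\hat\Theta}\le\alpha\sqrt{\operatorname{tr}\Sigma}.
\tag{B1}
$$

**Parameters.** Set $\delta=\varepsilon/24$, $q=\lceil21\ln(n/\delta)\rceil$, $T=\lceil2/\delta\rceil$, and $A=\Sigma^{1/2}$. By the matrix inequality in (9), we can write $g_l=s_lAv_l$ with a unit vector $v_l$ and a number $s_l\ge0$ such that $z_l^2+s_l^2\le1$. The function

$$
h_l(\varphi)=z_l\cos\varphi+s_l\sin\varphi
$$

and all its derivatives are then bounded by one.

Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_T\in\mathbb R^d$, and put

$$
\hat v_l=\frac{\sqrt{\pi/2}}T\sum_{t=1}^T\operatorname{sgn}(\zeta_t^\top v_l)\,\zeta_t .
$$

Then $\mathbb E\hat v_l=v_l$, and for every $u\in\mathbb R^d$,

$$
\mathbb E\big((\hat v_l-v_l)^\top u\big)^2\le\frac\pi{2T}\|u\|^2\le\delta\|u\|^2 .
\tag{B2}
$$

**Circuit.** First apply the circuit of Lemma 2, drawn independently of the $\zeta_t$. Add one qubit. For $t=1,\dots,T$, apply the gate with zero offset and

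$$
w=\frac{\sqrt{\pi/2}}TA\zeta_t,\qquad H=\frac12\sum_b\operatorname{sgn}(\zeta_t^\top v_{c(b)})\,|b\rangle\langle b|\otimes Y .
$$

In the branch $b$, these gates together rotate the last qubit by the angle $\hat v_{c(b)}^\top Ax$. With $V_l=\exp(-i\,\hat v_l^\top Ax_l\,Y/2)$, measure

$$
\mathcal M=\sum_b|b\rangle\langle b|\otimes V_{c(b)}\big(z_{c(b)}Z+s_{c(b)}X\big)V_{c(b)}^\dagger .
$$

This observable has norm at most one, and

$$
f_{\hat\Theta}(x)=\sum_bp_x(b)\;h_{c(b)}\big(\hat v_{c(b)}^\top A(x-x_{c(b)})\big).
\tag{B3}
$$

**Error.** Let $u=A(x_k-x_l)$ satisfy $\|u\|^2<\delta$. Taylor's theorem for $h_l$ and the last constraint in (9) give

$$
|h_l(v_l^\top u)-z_k|\le\tfrac12\|u\|^2+|z_l+g_l^\top(x_k-x_l)-z_k|\le\delta .
$$

By (B2), replacing $v_l$ with $\hat v_l$ adds at most $\delta$ in expectation. At $x=x_k$, the remaining branches of (B3) have expected total probability at most $\delta$ by Lemma 2, and each has error at most $2$. Since the two stages are independent,

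$$
\mathbb E|f_{\hat\Theta}(x_k)-z_k|\le4\delta,\qquad
\mathbb EL_{\hat\Theta}\le\Big(\frac q{\sqrt\delta}+\sqrt{\frac\pi2}\Big)\sqrt{\operatorname{tr}\Sigma}.
$$

By Markov's inequality, (B1) holds with probability at least $1/3$ for a suitable $C$. As the loss is 1-Lipschitz, (10) follows.

**Running time.** After merging the variables of repeated points, the feasible set of (9) is compact and contains $(L^2I/(2d),0,0)$ in its interior, with inner and outer radii of polynomial bit length. A feasible point with value at most $P(L)+\varepsilon/2$ can therefore be found in polynomial time [28]. Condition (B1) can be checked using (B3), which has polynomially many terms. Repeating the rounding until it succeeds gives (11), with $q+1$ qubits and $N_0=q+T$. ∎

### 4. Proof of Corollary 1

In (9), replace the trace constraint by the penalty $\frac\lambda{4N}\operatorname{tr}\Sigma$. Comparison with the point $(0,0,0)$ shows that we may restrict to $\operatorname{tr}\Sigma\le4N/\lambda$. A model with at most $N$ encoding gates satisfies

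$$
\sum_j\|w_j\|^2\|H_j\|^2=\tfrac14\sum_j\|a_j\|^2\ge\frac{\operatorname{tr}\Sigma_\Theta}{4N}.
$$

The value of the new program is therefore at most $\inf_\Theta J_\lambda(\Theta)$.

Solve it up to $\varepsilon/2$ and round as in (B1). If $L_{\hat\Theta}=0$, we are done. Otherwise, split the $j$th encoding gate into $\lceil N\|a_j\|/(2L_{\hat\Theta})\rceil$ equal factors. This leaves the function unchanged and gives at most $N/2+N_0\le N$ encoding gates, each with $\|a_j\|\le2L_{\hat\Theta}/N$. Hence

$$
\tfrac14\sum_j\|a_j\|^2\le\frac{L_{\hat\Theta}^2}{2N}\le2\alpha^2\,\frac{\operatorname{tr}\Sigma}{4N},
$$

which proves the claim. ∎

## Appendix C: Proofs of the hardness results

### 1. Data from parity equations

A *parity system* is a list of $m$ equations $s_{i_1}s_{i_2}s_{i_3}s_{i_4}=b_C$ in variables $s\in\{\pm1\}^d$. Here $C=(i_1,\dots,i_4)$ has distinct entries, and repeated tuples count as separate equations. Delete unused variables, and let $\mu_i$ be the fraction of equations that contain variable $i$. Then $\sum_i\mu_i=4$.

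For each equation and each $\sigma\in\{\pm1\}^4$, define the labeled point

$$
u(C,\sigma)=\sum_{l=1}^4\frac{\sigma_l\,e_{i_l}}{\sqrt{\mu_{i_l}}},\qquad y(C,\sigma)=b_C\,\sigma_1\sigma_2\sigma_3\sigma_4 ,
\tag{C1}
$$

where the $e_i$ are the standard basis vectors. Let $\mathbb E$ denote the average over these $16m$ points, and $\mathbb E_\pm$ the average over those with label $\pm1$. Given $C$ and the label, the signs $\sigma_l$ are uniform and pairwise independent. Thus

$$
\mathbb Ey=0,\qquad\mathbb E_\pm u=0,\qquad\mathbb E_\pm uu^\top=I .
\tag{C2}
$$

For an assignment $s$, let $v=(s_i\sqrt{\mu_i})_i$. Then $\|v\|=2$ and $v^\top u=\sum_l\sigma_ls_{i_l}$. On every equation satisfied by $s$,

$$
v^\top u\in\{0,\pm4\}\ \text{ if }y=1,\qquad v^\top u=\pm2\ \text{ if }y=-1 .
\tag{C3}
$$

On violated equations, the two cases are exchanged. The one-gate model $\cos(\frac\pi2v^\top u)$ has Lipschitz bound $\pi$. It equals $y$ on satisfied equations and $-y$ on violated ones.

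### 2. Approximation by product functions

Let $\mathcal P$ be the set of functions $(C,\sigma)\mapsto\prod_{l=1}^4h_l(i_l,\sigma_l)$ with $\pm1$-valued $h_l$. It is closed under negation and has at most $2^{8d}$ elements. By multilinearity, its convex hull contains all such products with $[-1,1]$-valued factors.

**Lemma 3.** *Let $f$ be a model with $L_\Theta\le L$, let $\rho>0$ and $\eta\in(0,1]$, and put $B=(4/\eta)^4e^{20\rho}$. There are a function $\tilde f\in B\operatorname{conv}\mathcal P$ and an exceptional set containing at most a fraction $L^2/\rho^2$ of the equations such that*

- *$\tilde f(C,\sigma)=0$ for exceptional $C$ and all $\sigma$;*
- *$|f(u(C,\sigma))-\tilde f(C,\sigma)|\le\eta$ for all other $C$ and all $\sigma$.*

*Proof.* If $L_\Theta=0$, then $f$ is constant and we take $\tilde f=f$. Otherwise, put

$$
p_j=\frac{\|a_j\|}{L_\Theta},\qquad t_{ij}=\frac{(a_j)_i}{\sqrt{\mu_i}},\qquad\rho_i^2=\sum_j\frac{t_{ij}^2}{p_j}.
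$$

Then $\sum_i\mu_i\rho_i^2=L_\Theta^2$. Call variable $i$ good if $\rho_i\le\rho$, and call an equation exceptional if one of its variables is not good. The exceptional fraction is at most $\sum_{i:\rho_i>\rho}\mu_i\le L^2/\rho^2$.

With $F$ from Appendix A and $t_i=(t_{ij})_j$, Taylor expansion gives

$$
f(u(C,\sigma))=F\Big(\sum_l\sigma_lt_{i_l}\Big)=\sum_{\mathbf k_1,\dots,\mathbf k_4}\partial^{\mathbf k_1+\dots+\mathbf k_4}F(0)\prod_{l=1}^4\frac{(\sigma_lt_{i_l})^{\mathbf k_l}}{\mathbf k_l!}.
$$

The series converges absolutely by (A1). We rewrite it as an expectation. Let $\mathbf k_1,\dots,\mathbf k_4$ be independent copies of a multi-index $\mathbf k$ whose coordinates $k_j$ are independent Poisson variables with means $\rho p_j$. Define

$$
G_{\mathbf k}(i,\sigma)=\prod_j\Big(\frac{\sigma t_{ij}}{\rho p_j}\Big)^{k_j},\qquad\sigma\in\{\pm1\}.
$$

Since $\sum_jp_j=1$,

$$
f(u(C,\sigma))=e^{4\rho}\;\mathbb E_{\mathbf k_1,\dots,\mathbf k_4}\Big[\partial^{\mathbf k_1+\dots+\mathbf k_4}F(0)\prod_{l=1}^4G_{\mathbf k_l}(i_l,\sigma_l)\Big].
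\tag{C4}
$$

For good $i$, the generating function of the Poisson distribution yields

$$
\mathbb E_{\mathbf k}G_{\mathbf k}(i,\sigma)^2=\exp(\rho_i^2/\rho-\rho)\le1 .
$$

Let $\Lambda=4e^{4\rho}/\eta$. Put $\bar G=G$ if $i$ is good and $|G|\le\Lambda$, and $\bar G=0$ otherwise. For good $i$, we have $\mathbb E_{\mathbf k}|\bar G|\le\mathbb E_{\mathbf k}|G|\le1$ and $\mathbb E_{\mathbf k}|G-\bar G|\le1/\Lambda$.

Define $\tilde f$ by (C4) with $\bar G$ in place of $G$. It vanishes on exceptional equations. On the others, replace the four independent factors one at a time and use (A1). The total error is at most $4e^{4\rho}/\Lambda=\eta$. Finally, $|\bar G|\le\Lambda$ and (A1) give $\tilde f\in e^{4\rho}\Lambda^4\operatorname{conv}\mathcal P=B\operatorname{conv}\mathcal P$. ∎

Define the *bias* of a parity system by

$$
\beta=\max_{h_1,\dots,h_4\in\{\pm1\}^d}\ \frac1m\sum_Cb_C\prod_{l=1}^4h_l(i_l).
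\tag{C5}
$$

In $\mathbb E[yh]$ with $h\in\mathcal P$, averaging over $\sigma$ replaces each factor by $\frac12(h_l(i,1)-h_l(i,-1))\in[-1,1]$. Hence $\mathbb E[yh]\le\beta$ for all $h\in\operatorname{conv}\mathcal P$.

**Lemma 4.** *Every model satisfies $\mathbb E[yf_\Theta]\le L_\Theta^2/2$. If $K\ge5$, $\beta\le e^{-70K}$, and $L_\Theta\le K$, then*

$$
\mathbb E[yf_\Theta]\le\frac{L_\Theta}{3K}.
$$

*Proof.* Write $L=L_\Theta$, and expand $f_\Theta$ at $0$ using Lemma 1. By (C2), the constant and linear terms are uncorrelated with $y$. The remainder has mean absolute value at most $\frac12\operatorname{tr}\Sigma_\Theta=L^2/2$. This proves the first claim, and also the second if $L\le2/(3K)$.

For $2/(3K)<L\le K$, apply Lemma 3 with $\rho=3K$ and $\eta=1/(14K^2)$. It gives

$$
\mathbb E[yf_\Theta]\le L^2/\rho^2+\eta+B\beta .
$$

The first two terms are each at most $L/(9K)$. The third satisfies $B\beta\le(56K^2)^4e^{-10K}\le\eta$ for $K\ge5$. ∎

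### 3. Proofs of Theorems 3 and 4(a)

**A data set for the certified radius.** Let $K\ge5$. Enumerate the points (C1) as $(u_k,y_k)$, $k\le n=16m$, and give each point a private coordinate:

$$
x_k=\Big(u_k,\ \frac{\sqrt n}{2K}\,e_k\Big)\in\mathbb R^{d+n}.
\tag{C6}
$$

We claim:

- (i) If some assignment violates at most a fraction $1/(4K^2)$ of the equations, a one-gate model has radius greater than $1/5$.
- (ii) If $\beta\le e^{-70K}$, then $\operatorname{Rad}^*\le1/K$.

For (i), take $a=(\frac\pi2v,a')$, where $a_k'=2\pi K/\sqrt n$ if point $k$ belongs to a violated equation and $a_k'=0$ otherwise. Then $\cos(a^\top x_k)=y_k$ for all $k$, and $\|a\|\le\sqrt2\,\pi<5$.

For (ii), suppose that a model $f$ with bound $L=L_\Theta>0$ has radius at least $1/K$. Its margin is at least $L/K$, so $L\le K$. The restriction $f_0(u)=f(u,0)$ is a model with bound at most $L$. By (A2) and the Cauchy–Schwarz inequality,

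$$
\frac1n\sum_k|f(x_k)-f_0(u_k)|\le\frac1{2K\sqrt n}\sum_k\sqrt{(\Sigma_\Theta)_{d+k,d+k}}\le\frac L{2K}.
$$

Therefore

$$
\mathbb E[yf_0]\ge\frac L{2K},
\tag{C7}
$$

which contradicts Lemma 4.

**Proof of Theorem 3.** Håstad's theorem [21] concerns systems of parity equations with exactly three variables each. For every $\xi>0$, it is NP-hard to distinguish systems in which a fraction at least $1-\xi$ of the equations can be satisfied from systems in which at most $1/2+\xi$ can.

Multiply every left-hand side by one common new variable, and list each equation in all 24 orders. In the first case, a fraction $1-\xi$ remains satisfiable.

In the second case, the average of $b\,s_is_js_k$ over the original equations is at most $2\xi$ for every assignment. Since it is odd in $s$, it is also at least $-2\xi$. Thus the multilinear polynomial $p(s)=\frac1m\sum_Cb_C\prod_ls_{i_l}$ satisfies $|p|\le2\xi$ on $[-1,1]^d$. The form in (C5) is symmetric, so by polarization it equals

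$$
\frac1{2^4\,4!}\sum_{\sigma\in\{\pm1\}^4}\sigma_1\sigma_2\sigma_3\sigma_4\;p\Big(\sum_l\sigma_lh_l\Big).
$$

Hence $\beta\le2\xi\cdot4^4/4!\le22\xi$.

Choose $\xi=e^{-70K^2}/22$. Claims (i) and (ii) give part (a). For part (b), use the data (C1), on which $\mathcal R_n(f)=1-\mathbb E[yf]$. In the first case, $\cos(\frac\pi2v^\top u)$ has loss at most $2\xi\le1/K$. In the second, Lemma 4 with $K^2$ in place of $K$ gives $\mathbb E[yf_\Theta]\le1/(3K)$ whenever $L_\Theta\le K$. ∎

**Proof of Theorem 4(a).** Take a system from Assumption 1 and the data (C6) with $K=\nu\ln d/150$. In the planted case, with probability tending to one, the violated fraction is at most $2(\ln d)^{-3}\le1/(4K^2)$.

In the random case, Hoeffding's inequality and a union bound over the $2^{4d}$ choices in (C5) give $\beta\le3\sqrt{d/m}$, except with probability $2^{4d}e^{-9d/2}$. For large $d$, this implies $\beta\le3d^{-\nu/2}\le e^{-70K}$.

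Since $K\ge\nu\ln n/300$ for large $d$, claims (i) and (ii) prove the result. ∎

**Tightness of (7).** In the random case, with probability tending to one, no two equations have the same set of variables, because $m^2=o(d^4)$. The matrix $4\operatorname{diag}(\mu_i)\oplus0$ is then feasible in (6). Thus $\tau\le4$, while $\operatorname{Rad}^*=O(1/\log n)$. This argument does not use Assumption 1.

### 4. Proof of Theorem 4(b)

Let $r\ge1$ be the largest integer with $4^{-r}\ge\varepsilon$, and put

$$
L=2\pi\,2^{-r},\qquad\gamma=1-\cos L=2\sin^2(\pi2^{-r})\ge8\cdot4^{-r}\ge8\varepsilon .
$$

Start from a system as in Assumption 1. The training points are all tensor products $u_1\otimes\dots\otimes u_r$ of points (C1) that share the same label. The target is $1$ if this label is $+1$, and $1-\gamma$ if it is $-1$. There are $n=2(8m)^r$ points, which is polynomial in $d$ for fixed $\varepsilon$.

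**Planted case.** The vector $a=2\pi4^{-r}v^{\otimes r}$ has norm $L$. Suppose all $r$ equations of a point $x$ are satisfied. By (C3), $a^\top x\in\{0,\pm2\pi\}$ for label $+1$, and $a^\top x=\pm L$ for label $-1$. So $\cos(a^\top x)$ equals the target. With probability tending to one,

$$
\operatorname{OPT}(L)\le4r(\ln d)^{-3}=o(1).
$$

**Random case.** Put $L'=\nu\ln d/(2000r^{3/2})$. We show that $\operatorname{OPT}(L')\ge2\varepsilon$ with probability tending to one. Let

$$
\Phi(z)=\min\big\{1,\max\{0,(1-z)/\gamma\}\big\},\qquad\Delta(h)=\mathbb E_-\Phi(h)-\mathbb E_+\Phi(h)
$$

for functions $h$ of $(C,\sigma)$. The function $\Phi$ is $1/\gamma$-Lipschitz and maps the two targets to $0$ and $1$.

Suppose a model $f$ has $L_\Theta\le L'$ and $\mathcal R_n(f)<2\varepsilon\le\gamma/4$. Let $E_k$ be the mean of $\Phi(f(u_1\otimes\dots\otimes u_r))$ over independent factors, of which the first $k$ have label $-1$ and the others have label $+1$. Then

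$$
E_r-E_0\ge1-2\mathcal R_n(f)/\gamma\ge\tfrac12 ,
$$

so $E_k-E_{k-1}\ge1/(2r)$ for some $k$.

Fixing all factors except the $k$th gives a random model $f'$ on $\mathbb R^d$. Its vectors $a_j'$ are the contractions of the $a_j$ with the fixed factors. By (C2) and independence, $\|a_j'\|^2$ has mean $\|a_j\|^2$. Hence the Lipschitz bound of $f'$ has mean at most $L'$, and it exceeds $4rL'$ with probability at most $1/(4r)$.

Since $\Delta(f')\le1$ and $\Delta(f')$ has mean at least $1/(2r)$, some $f'$ has Lipschitz bound at most $4rL'$ and $\Delta(f')\ge1/(4r)$. Apply Lemma 3 to it with

$$
\rho=4rL'\sqrt{32r},\qquad\eta=\frac\gamma{32r}.
$$

Passing from $f'$ to $\tilde f$ changes each of the two averages in $\Delta$ by at most $1/(32r)+\eta/\gamma=1/(16r)$. Also, $20\rho\le\frac\nu4\ln d$. We conclude that

$$
\sup_{h\in B\operatorname{conv}\mathcal P}\Delta(h)\ge\frac1{8r},\qquad\text{where}\quad B\le(128r/\gamma)^4d^{\nu/4}.
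\tag{C8}
$$

It remains to show that (C8) is unlikely. The set $B\operatorname{conv}\mathcal P$ does not depend on the signs $b_C$, and

$$
\Delta(h)=-\frac18\sum_{\sigma\in\{\pm1\}^4}\sigma_1\sigma_2\sigma_3\sigma_4\cdot\frac1m\sum_Cb_C\,\Phi(h(C,\sigma)).
$$

We use two standard facts about Rademacher complexities [29]. Composition with a $1/\gamma$-Lipschitz function multiplies the complexity by at most $1/\gamma$. The convex hull of $M$ functions with values $\pm1$ has complexity at most $\sqrt{2\ln M/m}$ on $m$ points. Applying both for each $\sigma$ gives

$$
\mathbb E_b\sup_{h\in B\operatorname{conv}\mathcal P}\Delta(h)\le\frac{2B}\gamma\sqrt{\frac{16d\ln2}m}=O(d^{-\nu/4}).
$$

The supremum is nonnegative because $\Delta(0)=0$. By Markov's inequality, the probability of (C8) tends to zero.

**The factor.** We have $2^r>1/(2\sqrt\varepsilon)$, $r\le\ln(1/\varepsilon)$, and $\ln n\le2r\ln d$ for large $d$. Therefore

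$$
\frac{L'}L=\frac{\nu\,2^r\ln d}{4000\pi\,r^{3/2}}\ge\frac\nu{16000\pi}\cdot\frac{\ln n}{\sqrt\varepsilon\,\ln^{5/2}(1/\varepsilon)} .
$$

An algorithm for problem (b) would thus distinguish the planted case from the random one. ∎

### 5. Precision, and consequences for training

The instances above contain irrational numbers. Moving every point by at most $\omega$ changes $\operatorname{Rad}^*$ by at most $\omega$. Moving points and targets by at most $\omega$ changes $\operatorname{OPT}(L)$ by at most $(L+1)\omega$. Rounding to polynomially many bits is therefore absorbed by the slack in the estimates and by adjusting $K$ and $c$.

Finally, suppose a training algorithm returns a model for which $L_\Theta$ can be computed and $f_\Theta$ can be estimated to inverse-polynomial accuracy in quantum polynomial time. Its training loss can then be estimated directly. For the certified radius, (C7) and the first claim of Lemma 4 show that every model with radius at least $1/K$ on the data (C6) has $L_\Theta\ge1/K$. After checking this inequality, estimates of accuracy $1/(3K^2)$ separate radius at least $2/K$ from radius at most $1/K$.

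A training algorithm with a better factor than the gaps in Theorems 3 and 4 allow would therefore solve the corresponding distinguishing problem. In particular, a constant factor in polynomial time, for the radius or for the absolute loss with any fixed $\varepsilon<1$, would imply $\mathrm{NP}\subseteq\mathrm{BQP}$.
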